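\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{From Random Pairs to All Databases:\\ Audits of R\'enyi Differential Privacy\\ Lose Exactly a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Black-box methods for R\'enyi Differential Privacy measure divergences on a few pairs of databases, whereas a privacy claim concerns all adjacent pairs. We determine how much such measurements certify. Suppose that an algorithm on $m$ independent records has divergence at most $\lambda\rho$ at every order $\lambda$, on all but a polynomially small fraction of the adjacent pairs. On typical data it is then statistically close to an algorithm with worst-case parameter $\mathcal O(\min\{\lambda\rho\log m,\sqrt{\rho\log m}\})$. Our main result is that this bound is optimal at all orders simultaneously, for $m^{-1/300}\le\rho\le(\log m)^{-3}$, and already for the Gaussian Mechanism. For standard Differential Privacy the loss is only a constant factor. The proof also shows that turning a Hilbert space valued function that is Lipschitz on almost all edges of a product space into a Lipschitz function costs a factor $\Theta(\sqrt{\log m})$.
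\end{abstract}

\section{Introduction}

R\'enyi Differential Privacy (RDP) \cite{Mironov} relaxes Differential Privacy (DP) \cite{DMNS} and is a standard tool for analyzing algorithms built from Gaussian noise. Its parameter is a supremum of R\'enyi divergences over all pairs of adjacent databases. Kutta, Askin and Dunsche \cite{KAD} began the study of this parameter in a black-box setting. They separate two questions: which databases should be examined, and how can the divergence on a given pair be inferred from outputs? They answer the second question with statistical lower bounds, and finite-sample methods have followed \cite{Auditorium,KVA}. For the first question, this literature relies on fixed patterns, random search and other heuristics.

No short list of databases can prove that an algorithm is private, since the algorithm may fail on a single input outside the list. Such a defect is superficial, however, because a patch on that input removes it. The more important question is whether the \textit{typical behavior} of the algorithm, which is what makes it useful, is compatible with the privacy claim. One would hope that an algorithm which passes the audit on almost all pairs agrees, on almost all data, with one that satisfies the claim everywhere. For standard DP this holds up to a constant factor.

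We show that it fails for RDP, and we find the exact size of the failure. For databases with $m$ records, the privacy parameter certified by polynomially many random pairs exceeds the measured one by a factor of order $\log m$. The upper bound is the easy half. It converts the measured divergences into a bound on likelihood ratios and applies known repair techniques to each output separately. This discards the averaging over outputs that distinguishes RDP from DP, so one might expect the logarithm to be an artifact. Our main result shows that it is not. We construct a Gaussian Mechanism that satisfies its claim on all pairs from a set of nearly full measure, and prove that every algorithm with similar typical behavior violates the claim by the full logarithmic factor.

Section II formalizes the problem. Section III contains the construction and the results, and Section IV relates them to earlier work. All proofs are in the Appendix.

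\section{Preliminaries and Problem Statement}

\subsection{Privacy Definitions}

\noindent A database $x\in\X^m$ holds one record from a finite set $\X$ for each of $m\ge2$ individuals. We write $d(x,x')$ for the number of records in which $x$ and $x'$ differ, and $x\sim_a x'$ if $d(x,x')=1$. The \textit{sensitivity} of a function $g$ on $\X^m$ is $\max_{x\sim_a x'}\|g(x)-g(x')\|$. An algorithm $A$ may have any output space. Since there are finitely many databases, its outputs $A(x)$ have densities $p_x$ with respect to a common measure. Discrete, continuous and mixed outputs are thus treated alike.

\begin{definition}[R\'enyi Differential Privacy]
For $\lambda>1$ let $D_\lambda(p,q):=\frac1{\lambda-1}\log\int p^\lambda q^{1-\lambda}$. The optimal privacy parameter of $A$ at order $\lambda$ is
\[
\ve_A(\lambda):=\max_{x\sim_a x'}D_\lambda(p_x,p_{x'}).
\]
We call $A$ $\rho$-concentrated if $\ve_A(\lambda)\le\lambda\rho$ for all $\lambda>1$, and $\ve$-DP if $p_x\le e^\ve p_{x'}$ for all $x\sim_a x'$.
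\end{definition}

\noindent We use the following facts from \cite{Mironov,BS}. The divergence is nondecreasing in $\lambda$. For the normal distributions $\mathcal N(a,\sigma^2I)$ and $\mathcal N(b,\sigma^2I)$ it equals $\lambda\|a-b\|^2/(2\sigma^2)$. Every $\ve$-DP algorithm satisfies
\begin{equation}\label{Eq_pure}
\ve_A(\lambda)\le\min\{\lambda\ve^2/2,\ \ve\}.
\end{equation}
Finally, by Markov's inequality, $D_\Lambda(p,q)\le\ve$ implies
\begin{equation}\label{Eq_tail}
\int(p-e^\kappa q)_+\le e^{-(\Lambda-1)(\kappa-\ve)}.
\end{equation}

\subsection{Problem Formulation}

\noindent Let $\mu$ be a product distribution on $\X^m$ and let $X\sim\mu$. We write $X^{(i)}$ for $X$ with its $i$th record drawn anew. A \textit{random pair} is $(X,X')$ with $X'=X^{(I)}$ for a uniformly chosen individual $I$. The distance between two algorithms on typical data is
\[
\mathrm{dist}(A,B):=\E\,\TV\big(A(X),B(X)\big),
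\]
where $\TV$ is the total variation distance of the two output distributions at the database $X$.

\begin{definition}[Repaired privacy parameter]
For $\eta\in(0,1)$ we define
\[
\ve_A^\eta(\lambda):=\inf\{\ve_B(\lambda):\ \mathrm{dist}(A,B)\le\eta\}.
\]
\end{definition}

\noindent The algorithm $B$ has to be private on all adjacent pairs, however unlikely they are. A small value of $\ve_A^\eta(\lambda)$ does not say that $A$ itself is private. It says that what $A$ does on typical data can be done privately. A large value says that no modification on rare inputs can restore the claim.

An auditor who examines about $1/\gamma$ random pairs and finds no violation learns that the claim fails on at most a fraction of order $\gamma$ of the pairs. Our problem is to determine the best bound on $\ve_A^\eta(\lambda)$ that this implies when $1/\gamma$ is polynomial in $m$. We grant the auditor the exact divergence on each pair, so our lower bound is unaffected by any improvement in estimation.

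\section{What pairwise audits certify}

\noindent We first explain how to repair an algorithm. We then construct an algorithm for which no better repair exists, and state the guarantees.

\subsection{Repairing an algorithm}

\noindent Fix an output $y$ and regard $p_x(y)$ as a function of $x$. Along each line of databases that differ only in record $i$, we clip this function to an interval $[a,e^{2\kappa}a]$, with $a$ chosen to preserve the mean. This removes all large ratios in direction $i$ and does no harm in the other directions. After treating every direction we normalize. The total change is governed by
\[
\delta_\kappa(A):=\E\int\big(p_X-e^\kappa p_{X'}\big)_+ .
\]
This quantity is available to a black-box auditor. If there are $k$ possible outputs, relative frequencies on random pairs estimate it to accuracy $\delta$ from $\mathrm{poly}(k,e^\kappa,1/\delta)$ runs.

\subsection{Constructing an algorithm that resists repair}\label{Sec_construction}

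\noindent Let $m$ be large, let $\X=\{0,1\}^m$, and let $\mu$ be uniform. Put $t:=\lfloor(\log_2m)/72\rfloor$. The construction has two further parameters, $\rho>0$ and $K\ge1$. We have not optimized any constants.\\[0.7ex]
\noindent\textbf{The graph.} For every $g\ge3$ there is a $3$-regular graph of girth at least $g$ with at most $2^{g+1}$ vertices \cite{ES}. Passing to the bipartite double cover, we obtain a $3$-regular bipartite graph $Q$ of girth greater than $4t$ with at most $2^{4t+3}$ vertices. By K\"onig's theorem, its edges can be colored $1,2,3$ so that every vertex meets each color once.

The \textit{arc} $w=(v,i)$ is the edge of color $i$ at $v$, directed away from $v$. If it ends in $v'$, its reverse is $\bar w=(v',i)$, and its two \textit{successors} $w',w''$ are the arcs $(v',j)$ with $j\ne i$. Let $\Gamma(w,0)$ consist of the undirected edge of $w$, and put
\[
\Gamma(w,h):=\Gamma(w',h-1)\cup\Gamma(w'',h-1),\qquad 1\le h\le t.
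\]
Because of the girth, this union is disjoint, and the sets $\Gamma(w,0),\dots,\Gamma(w,t)$ are pairwise disjoint.\\[0.7ex]
\noindent\textbf{Bundles.} Give each edge of $Q$ its own group of $n:=2^{30t}$ individuals, and ignore the remaining individuals. A \textit{bundle} of \textit{type} $(w,h)$ selects one individual from the group of each edge in $\Gamma(w,h)$. The type is part of the bundle, and $h$ is its \textit{height}. Bundles are disjoint if they share no individual.

A bundle of height $h\ge1$ splits into two \textit{halves} of types $(w',h-1)$ and $(w'',h-1)$. Its \textit{sub-bundles} are itself, its halves, their halves, and so on. Each bundle of positive height carries a label, which is on or off. A bundle is \textit{active} if all its sub-bundles of positive height are on. In particular, bundles of height $0$ are always active.\\[0.7ex]
\noindent\textbf{Labels.} Put
\[
n_h:=2^{-6h}n,\qquad \theta_h:=\frac{n_h}{n_{h-1}^2}=\frac1{64\,n_{h-1}}.
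\]
Let $\mathbb F$ be the field with $2^{4^t}$ elements. There are fewer bundles than field elements, so we may identify the bundles with distinct elements of $\mathbb F$. We read the first $2^{72t}$ bits of the record $x_a$ as a polynomial over $\mathbb F$ of degree less than $D:=2^{70t}$. Fix sets $R_h\subset\mathbb F$ of relative size $\theta_h$, and an \textit{offset} $o_M\in\mathbb F$ for each bundle $M$. The label of a bundle $M$ of height $h$ is on if
\begin{equation}\label{Eq_label}
o_M+\sum_{a\in M}x_a(M)\in R_h .
\end{equation}
We denote the resulting set of active bundles by $H(x)$.\\[0.7ex]
\noindent\textbf{The algorithm.} For a set $H$ of bundles, let $\mathrm{pack}_{w,h}(H)$ be the largest number of pairwise disjoint bundles of type $(w,h)$ in $H$. Let $F(H)$ be the vector, indexed by the arcs, with entries
\[
F_w(H):=\sum_{h=1}^t\mathrm{pack}_{w,h}(H).
\]
With $\Delta:=2(K+2)\log m$ and $\sigma^2:=\Delta/\rho$, our algorithm is the Gaussian Mechanism
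\begin{equation}\label{Eq_algorithm}
A(x):=F(H(x))+\mathcal N(0,\sigma^2I).
\end{equation}
We call $x$ \textit{typical} if no individual lies in more than $\Delta$ active bundles.\\[0.7ex]
\noindent\textbf{The idea.} In a typical database an individual affects at most $\Delta$ coordinates of $F$, each by one. For constant $K$ the observed sensitivity is therefore of order $\sqrt t$.

Now imagine a walker on $Q$ who carries a few active bundles of every height. On crossing an arc $w$, the walker splits one bundle of each type $(w,1),\dots,(w,t)$ and assembles bundles of the reverse types. This changes a single coordinate of $F$ by about $t$. Between typical databases, such a step requires about $t$ changes of records.

The point of the construction is that the labels needed for \textit{all} possible continuations of the walk can be switched on in advance, by changing only $3t$ records. The resulting database is atypical, but from there each step costs just one record. Hence a repaired statistic must move by about $t$ per record instead of $\sqrt t$. The R\'enyi divergence is quadratic in the sensitivity, so the loss is a factor of order $t\asymp\log m$.

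\subsection{Theoretical guarantees}

\noindent The upper bound holds for every $\X$, every product distribution and every output space.

\begin{theorem}\label{Thm_upper}
For every algorithm $A$ and every $\kappa>0$ there is a $4\kappa$-DP algorithm $B$ with $\mathrm{dist}(A,B)\le2m\,\delta_\kappa(A)$.

In particular, let $\rho,\eta\in(0,1)$, $L:=\log(4m/\eta)$ and $\Lambda:=1+\sqrt{L/\rho}$. If $\PR(D_\Lambda(p_X,p_{X'})>\Lambda\rho)\le\eta/(4m)$, then
\[
\ve_A^\eta(\lambda)\le\min\big\{72\,\lambda\rho L,\ 12\sqrt{\rho L}\big\}\quad\text{for all }\lambda>1 .
\]
\end{theorem}

\noindent If an $\ve$-DP claim holds on all but a fraction $\gamma$ of the pairs, then $\delta_\ve(A)\le\gamma$, and the first part loses only a factor $4$. Our main result shows that for RDP the logarithm is necessary.

\begin{theorem}\label{Thm_main}
There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $1\le K\le\log m$ and
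\begin{equation}\label{Eq_range}
m^{-1/300}\le\rho\le(\log m)^{-3}.
\end{equation}
For every choice of offsets, the algorithm \eqref{Eq_algorithm} satisfies:
\begin{itemize}
\item[i)] All but a fraction $m^{-K}$ of the databases are typical.
\item[ii)] For all typical $x,x'$ and all $\lambda>1$,
\[
D_\lambda(p_x,p_{x'})\le\lambda\rho\,d(x,x')^2 .
\]
\item[iii)] For all $\lambda>1$,
\[
\ve_A^{1/32}(\lambda)\ge c\min\bigg\{\frac{\lambda\rho\log m}K,\ \sqrt{\frac{\rho\log m}K}\bigg\}.
\]
\end{itemize}
Moreover, if the offsets are drawn independently and uniformly, each fixed database is typical with probability at least $1-m^{-K}$.
\end{theorem}

\noindent Together, the two theorems determine the entire privacy curve that an audit on random pairs certifies.

\begin{corollary}\label{Cor}
Fix $K\ge2$, let $m$ be large and assume \eqref{Eq_range}. Consider all $\X$, $\mu$ and $A$ for which a random pair satisfies $D_\Lambda(p_X,p_{X'})\le\Lambda\rho$ for all $\Lambda>1$ with probability at least $1-2m^{-K}$. Uniformly in $\rho$ and $\lambda>1$,
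\[
\sup_{\X,\mu,A}\ve_A^{1/32}(\lambda)=\Theta\Big(\min\big\{\lambda\rho\log m,\ \sqrt{\rho\log m}\big\}\Big).
\]
\end{corollary}

\noindent The lower bound is not confined to random pairs. Take any list of $m^{K-1}$ databases that is chosen independently of the offsets, such as fixed patterns or a grid. With probability at least $1-1/m$ all of them are typical. Comparing non-adjacent databases from the list does not help either, because ii) is the group privacy bound of a $\rho$-concentrated algorithm \cite{BS}. Since $K$ may grow with $m$, a pairwise audit of this kind needs $m^{\Omega(\log m)}$ databases to certify a claim up to a constant factor.

The same arguments answer a question about Lipschitz functions. Neither bound below depends on the dimension of the range.

\begin{theorem}\label{Thm_Hilbert}
There are absolute constants $C,c>0$ such that the following holds for functions $f$ from $\X^m$ to the unit ball of a Hilbert space.
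\begin{itemize}
\item[i)] Let $0<\eta\le1/2$. If $\PR(\|f(X)-f(X')\|>a)\le(\eta/m)^C$, then some function $g$ of sensitivity at most $Ca\sqrt{\log(m/\eta)}$ satisfies $\E\|f(X)-g(X)\|\le\eta$.
\item[ii)] In the setting of Theorem \ref{Thm_main}, let $a=\sqrt\rho$. There is an $f$ with $\|f(x)-f(x')\|\le a\,d(x,x')$ for all typical $x,x'$, such that every $g$ with $\E\|f(X)-g(X)\|\le1/4$ has sensitivity at least $ca\sqrt{(\log m)/K}$.
\end{itemize}
\end{theorem}

\section{Related work}

The black-box methods for RDP in \cite{KAD,Auditorium,KVA} give guarantees for the divergence on a given pair, as do earlier methods for DP \cite{StatDP,Sniper}. They make no claim about unexamined databases. Gilbert and McMillan \cite{GM} prove that verifying the privacy of the algorithm itself is infeasible in general. They also study relaxed guarantees on random pairs, which go back to \cite{HRW}. Our question is whether such a guarantee implies closeness to an algorithm that is private in the worst case.

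For real-valued functions, local violations control the distance to the Lipschitz property \cite{JR,CS,BRY}, and this has been applied to privacy under product distributions \cite{DJRT}. Theorem \ref{Thm_upper} is a combination of known ideas, and we claim little novelty for it. The repair of one direction at a time comes from this line of work. A multiplicative repair of output probabilities is used in \cite{Ghazi}, the contraction argument is that of Crandall and Tartar \cite{CT}, and the normalization is taken from \cite{BCSZ}. Privacy wrappers for real-valued black-box functions are studied in \cite{LRST}.

Borgs, Chayes, Smith and Zadik \cite{BCSZ} show that standard DP extends from \textit{every} set of databases at the cost of a factor two. Theorem \ref{Thm_main} shows that no constant factor suffices for concentrated privacy, even if the set has nearly full measure and the extension need only be approximate. Lipschitz functions into Hilbert space do not in general extend with bounded loss \cite{JL}, and vector-valued graph statistics need not extend without loss \cite{RS}. These examples do not live on almost all of a product space. We know of no earlier unbounded lower bound in that setting.

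Our construction borrows the replacement of counts by packings from node privacy \cite{KNRS}. Its analysis uses Ball's Markov type inequality \cite{Ball}, which was applied to walks on graphs of large girth in \cite{LMN}. The bundles, and the preparation of all continuations of the walk, are to our knowledge new.

\section{Conclusion}

\noindent In the range \eqref{Eq_range}, an audit of a $\rho$-concentrated claim on polynomially many random pairs certifies the privacy curve of standard DP with parameter of order $\sqrt{\rho\log m}$, and in general nothing better. The advantage of a R\'enyi analysis over a bound on likelihood ratios thus depends on databases that such an audit does not see.

Several questions remain open. Our lower bound does not cover auditors who choose databases adaptively from earlier outputs. It uses records of $m$ bits, and we do not know whether it holds for binary records or for constant $\rho$. Finally, the repair in Theorem \ref{Thm_upper} depends on $\mu$ and is not claimed to be efficient.

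\begin{thebibliography}{99}
\bibitem{Mironov} I.~Mironov, ``R\'enyi differential privacy,'' in \emph{CSF}, 2017.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{KAD} T.~Kutta, \"O.~Askin, and M.~Dunsche, ``Lower bounds for R\'enyi differential privacy in a black-box setting,'' arXiv:2212.04739, 2022.
\bibitem{Auditorium} W.~Kong, A.~Mu\~noz Medina, M.~Ribero, and U.~Syed, ``DP-Auditorium: a large scale library for auditing differential privacy,'' arXiv:2307.05608, 2023.
\bibitem{KVA} B.~D. Kim, L.~R. Varshney, and D.~Alabi, ``Optimal guarantees for auditing R\'enyi differentially private machine learning,'' arXiv:2605.21938, 2026.
\bibitem{BS} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\bibitem{ES} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, 1963.
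\bibitem{StatDP} Z.~Ding, Y.~Wang, G.~Wang, D.~Zhang, and D.~Kifer, ``Detecting violations of differential privacy,'' in \emph{CCS}, 2018.
\bibitem{Sniper} B.~Bichsel, S.~Steffen, I.~Bogunovic, and M.~Vechev, ``DP-Sniper: Black-box discovery of differential privacy violations using classifiers,'' in \emph{SP}, 2021.
\bibitem{GM} A.~Gilbert and A.~McMillan, ``Property testing for differential privacy,'' arXiv:1806.06427, 2018.
\bibitem{HRW} R.~Hall, A.~Rinaldo, and L.~Wasserman, ``Random differential privacy,'' \emph{J. Privacy and Confidentiality}, vol.~4, no.~2, 2012.
\bibitem{JR} M.~Jha and S.~Raskhodnikova, ``Testing and reconstruction of Lipschitz functions with applications to data privacy,'' \emph{SIAM J. Comput.}, vol.~42, 2013.
\bibitem{CS} D.~Chakrabarty and C.~Seshadhri, ``Optimal bounds for monotonicity and Lipschitz testing over hypercubes and hypergrids,'' in \emph{STOC}, 2013.
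\bibitem{BRY} P.~Berman, S.~Raskhodnikova, and G.~Yaroslavtsev, ``$L_p$-testing,'' in \emph{STOC}, 2014.
\bibitem{DJRT} K.~Dixit, M.~Jha, S.~Raskhodnikova, and A.~Thakurta, ``Testing the Lipschitz property over product distributions with applications to data privacy,'' in \emph{TCC}, 2013.
\bibitem{Ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, and C.~Zhang, ``User-level differential privacy with few examples per user,'' arXiv:2309.12500, 2023.
\bibitem{CT} M.~G. Crandall and L.~Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~78, 1980.
\bibitem{BCSZ} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik, ``Private algorithms can always be extended,'' arXiv:1810.12518, 2018.
\bibitem{LRST} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke, ``Privately evaluating untrusted black-box functions,'' arXiv:2503.19268, 2025.
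\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol.~26, 1984.
\bibitem{RS} S.~Raskhodnikova and A.~Smith, ``Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism,'' in \emph{FOCS}, 2016.
\bibitem{KNRS} S.~P. Kasiviswanathan, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``Analyzing graphs with node differential privacy,'' in \emph{TCC}, 2013.
\bibitem{Ball} K.~Ball, ``Markov chains, Riesz transforms and Lipschitz maps,'' \emph{Geom. Funct. Anal.}, vol.~2, 1992.
\bibitem{LMN} N.~Linial, A.~Magen, and A.~Naor, ``Girth and Euclidean distortion,'' \emph{Geom. Funct. Anal.}, vol.~12, 2002.
\end{thebibliography}

\appendix

\noindent In Appendices \ref{App_bundles} to \ref{App_main}, $m$ is sufficiently large, and $o(1)$ denotes a term that vanishes as $m\to\infty$, uniformly in all other parameters.

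\subsection{Proof of Theorem \ref{Thm_upper}}

\begin{lemma}\label{Lem_repair}
Let $\kappa\ge0$.
\begin{itemize}
\item[i)] For every $u:\X^m\to[0,\infty)$ there is a $\tilde u\ge0$ with the same mean, such that $\tilde u(x)\le e^{2\kappa}\tilde u(x')$ for all $x\sim_ax'$ and
\[
\E|u(X)-\tilde u(X)|\le2\sum_i\E\big(u(X)-e^\kappa u(X^{(i)})\big)_+ .
\]
\item[ii)] For every real-valued $u$ there is a $\tilde u$ of sensitivity at most $2\kappa$ with
\[
\E|u(X)-\tilde u(X)|\le2\sum_i\E\big(u(X)-u(X^{(i)})-\kappa\big)_+ .
\]
\end{itemize}
In both cases $\tilde u$ is a Borel function of $u$.
\end{lemma}

\begin{proof}
We prove i). First let $u$ be a function of a single record. The expression
\[
\psi(a,u):=\E(a-u)_+-\E(u-e^{2\kappa}a)_+
\]
is continuous, nondecreasing in $a$ and nonincreasing in $u$. Let $a(u)$ be its smallest zero in $[0,\infty)$, and let $Tu$ be $u$ clipped to $[a(u),e^{2\kappa}a(u)]$. Then $T$ is Borel, preserves the mean, preserves the pointwise order, and commutes with multiplication by positive constants. Consequently, for any two functions $u,u'$,
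\begin{align}
\E(Tu-e^\kappa Tu')_+&\le\E\big[T(u\vee e^\kappa u')-T(e^\kappa u')\big]\nonumber\\
&=\E(u-e^\kappa u')_+ .\label{Eq_contraction}
\end{align}
With $a=a(u)$ and $\bar u=\E u$ we have
\[
\tfrac12\E|Tu-u|=\E(u-e^{2\kappa}a)_+=\E(a-u)_+ .
\]
If $e^\kappa a\ge\bar u$, the middle term is at most $\E(u-e^\kappa\bar u)_+$. Otherwise the last term is at most $\E(\bar u-e^\kappa u)_+$. By Jensen's inequality, both bounds are at most $\E(u(Z)-e^\kappa u(Z'))_+$ for independent records $Z,Z'$.

Now let $T_i$ apply $T$ on every line in direction $i$, and let $V_i(u)$ be the $i$th expectation in the sum in i). We have just shown that $\E|T_iu-u|\le2V_i(u)$. For $j\ne i$, applying \eqref{Eq_contraction} to parallel lines gives $V_j(T_iu)\le V_j(u)$. Moreover, if all ratios in direction $j$ are at most $e^{2\kappa}$, this remains true after $T_i$, because $T$ is order preserving and homogeneous. Hence $\tilde u:=T_m\cdots T_1u$ has the required properties.

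For ii), clip to $[a,a+2\kappa]$ with $a\in\mathbb R$, and replace multiplication by $e^\kappa$ with addition of $\kappa$ throughout.
\end{proof}

Apply part i) to $x\mapsto p_x(y)$ for every output $y$, and call the result $\tilde p_x(y)$. Integrating over $y$ gives $\E\|\tilde p_X-p_X\|_1\le2m\,\delta_\kappa(A)$. The masses $Z_x:=\int\tilde p_x$ have mean one and satisfy $Z_x\le e^{2\kappa}Z_{x'}$ for $x\sim_ax'$, so they are all positive and finite. The densities $q_x:=\tilde p_x/Z_x$ therefore define a $4\kappa$-DP algorithm $B$, and
\[
\TV(p_x,q_x)\le\tfrac12\big(\|p_x-\tilde p_x\|_1+|Z_x-1|\big)\le\|p_x-\tilde p_x\|_1 .
\]
This proves the first statement. For the second, take $\kappa=\Lambda\rho+L/(\Lambda-1)=\rho+2\sqrt{\rho L}\le3\sqrt{\rho L}$. By \eqref{Eq_tail}, $\delta_\kappa(A)\le e^{-L}+\eta/(4m)=\eta/(2m)$. Now \eqref{Eq_pure} completes the proof.\qed

\subsection{Properties of random bundles}\label{App_bundles}

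\noindent We first study an \textit{ideal model}, in which the labels are independent and those of height $h$ are on with probability $\theta_h$. For a set $S$ of bundles, let $H_S$ be the set of active bundles after the labels in $S$ have also been switched on. Let $Y_S(w,h)$ be the number of bundles of type $(w,h)$ in $H_S$. For fixed $S$, the active bundles of the types $(w',h-1)$ and $(w'',h-1)$ depend on disjoint sets of labels, so they are independent. We use this repeatedly.

A \textit{configuration} is a set $H$ of bundles that contains all bundles of height $0$ and is closed under taking halves. A \textit{candidate} of $H$ is a bundle of positive height with both halves in $H$. We call $H$ \textit{tame} if it has at most $D$ candidates. A \textit{forest} is the set of all sub-bundles of positive height of at most $2^{6t}$ pairwise disjoint bundles. A forest has at most $2^{7t}$ elements, and its bundles of equal type are disjoint. Note also that there are at most $2^{5t}$ types, and that $n_t=2^{24t}$.

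\begin{lemma}\label{Lem_bundles}
The ideal model has the following properties.
\begin{itemize}
\item[i)] With probability at least $1-\exp(-2^t)$, we have $Y_\emptyset(w,h)\le2n_h$ for all types, and $H_\emptyset$ is tame.
\item[ii)] The probability that some individual lies in more than $\Delta$ bundles of $H_\emptyset$ is at most $\exp(-2^t)+e^2m^{-K-1}$.
\item[iii)] If $|S|\le2^{8t}$, then $\E Y_S(w,h)\le2n_h$, and $H_S$ is tame with probability at least $1-2^{-4t}$.
\item[iv)] If $P$ is a forest and $M\in P$, then $M$ meets another bundle of its own type in $H_P$ with probability at most $1/15$.
\item[v)] Fix the types of at most $2^{6t}$ bundles and draw them uniformly subject to being disjoint. For the resulting forest $P$, the laws of $H_P$ and $H_\emptyset$ have total variation distance at most $2^{-5t}$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Given the labels of smaller height, $Y_\emptyset(w,h)$ is binomial with $Y_\emptyset(w',h-1)Y_\emptyset(w'',h-1)$ trials and success probability $\theta_h$. Let $\beta=2^{-t-1}$ and consider the bounds $Y_\emptyset(w,h)\le(1+\beta)^{2^h-1}n_h$. They hold for $h=0$. If they hold at height $h-1$, Chernoff's inequality shows that each fails at height $h$ with probability at most $\exp(-\beta^2n_t/3)$. Since $(1+\beta)^{2^t}\le2$, a union bound proves the first claim. On this event there are at most $2^{5t}\cdot4n^2\le2^{66t}$ candidates.

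ii) Fix an individual, and let $Z_h$ count the active bundles of height $h$ that contain it, so that $Z_0=2$. Let $G_h$ be the event that $Y_\emptyset(w,l)\le2n_l$ for all $w$ and $l\le h$. Every arc is a successor of exactly two arcs. Hence, on $G_{h-1}$ and given the labels of smaller height, $Z_h$ is binomial with mean at most
\[
Z_{h-1}\cdot2\cdot2n_{h-1}\theta_h=Z_{h-1}/16 .
\]
The conditional expectation of $e^{Z_h}$ is then at most $e^{Z_{h-1}/2}$. Thus $1_{G_{h-1}}\exp(Z_h+\frac12\sum_{l<h}Z_l)$ is a supermartingale that starts at $e^2$. It follows that
\[
\PR\Big(G_t,\ \sum_hZ_h>\Delta\Big)\le e^{2-\Delta/2}=e^2m^{-K-2}.
\]
Sum over the individuals and use i).

iii) Put $u_h:=\max_w\E Y_S(w,h)/n_h\ge1$. An active bundle either belongs to $S$, or has active halves and its ideal label on. Therefore $u_h\le u_{h-1}^2+2^{-16t}$ and $u_0=1$, which gives $u_h\le(1+2^{-16t})^{2^t}\le2$. The expected number of candidates is at most $2^{66t}$, and Markov's inequality applies.

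iv) Let $r_h$ be the largest expected number of other bundles of the same type in $H_P$ that meet $M$, over the sub-bundles $M$ of height $h$ of bundles in $P$. Then $r_0=0$. For $h\ge1$, such a bundle is not in $P$, so its ideal label is on. Both of its halves are active, and one of them meets the corresponding half of $M$. By iii),
\[
r_h\le\theta_h\cdot2(1+r_{h-1})\cdot2n_{h-1}=(1+r_{h-1})/16 .
\]
Hence $r_h\le1/15$.

v) Draw the bundles one at a time, each uniformly among those disjoint from the earlier ones. This gives the required law, because the number of choices at each step depends only on the types. Condition on the earlier bundles, with their labels switched on. Switching on the labels of the next bundle and its sub-bundles changes the law of the labels by the likelihood ratio $Y/\E Y$. Here $Y$ counts the active bundles of the required type that consist of unused individuals.

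Every group has at least $n-2^{6t}$ unused individuals. For every type, the corresponding count therefore has mean at least $n_t(1-2^{7t}/n)\ge n_t/2$. Let $s_h\ge1$ be the largest value of $\E Y^2/(\E Y)^2$ over the types of height $h$. The binomial structure from i) gives $s_0=1$ and $s_h\le s_{h-1}^2+2/n_t$. Hence
\[
s_h\le(1+2/n_t)^{2^t}\le1+2^{t+2}/n_t .
\]
Each step thus costs at most $\frac12(2^{t+2}/n_t)^{1/2}\le2^{-11t}$ in total variation, and there are at most $2^{6t}$ steps.
\end{proof}

The next lemma connects the ideal model with databases. We say that two sets of bundles \textit{agree outside} a set $U$ of individuals if they contain the same bundles among those that avoid $U$. If $S$ and $S'$ agree outside $U$, then so do $H_S$ and $H_{S'}$.

\begin{lemma}\label{Lem_transfer}
Fix the offsets and let $X$ be uniform.
\begin{itemize}
\item[i)] The laws of $H(X)$ and $H_\emptyset$ have total variation distance at most $\exp(-2^t)$.
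\item[ii)] Let $g$ have sensitivity $s$, and put $\bar g(H):=\E[g(X)\mid H(X)=H]$ for tame $H$. If tame $H,H'$ agree outside $U$, then $\|\bar g(H)-\bar g(H')\|\le|U|s$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction on the height, $H(x)=H$ holds if and only if each candidate of $H$ is on exactly when it belongs to $H$. A uniform polynomial of degree less than $D$ has independent uniform values at any $D$ points. For tame $H$, \eqref{Eq_label} therefore gives $\PR(H(X)=H)=\PR(H_\emptyset=H)>0$. Together with Lemma \ref{Lem_bundles} i), this proves i).

For ii), condition on the records outside $U$. They determine the labels of the candidates that avoid $U$. The labels of the other candidates are conditionally independent, with probabilities $\theta_h$ that do not depend on these records. Hence, given $H(X)=H$, the records outside $U$ are uniform subject to the prescribed labels of the candidates that avoid $U$. These candidates and their labels are the same for $H$ and $H'$. The two conditional laws of $X$ can thus be coupled to agree outside $U$.
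\end{proof}

\subsection{The walk}\label{App_walk}

\noindent A \textit{state} $\omega$ consists of
\begin{itemize}
\item a vertex $v$ of $Q$,
\item bundles $C_h^i$ of type $((v,i),h)$, for $i\in\{1,2,3\}$ and $0\le h<t$,
\item for each arc $w$, a stack of bundles of type $(w,t)$, where the stacks of $w$ and $\bar w$ hold $2^t$ bundles in total.
\end{itemize}
All these bundles must be pairwise disjoint. There are at most $2^{6t}$ of them, and we denote their forest by $P(\omega)$. The \textit{shape} of $\omega$ consists of $v$ and the lengths of the stacks. Let $\pi$ be the law obtained by drawing a uniform shape and then a uniform state of that shape.

We define three moves $\phi_1,\phi_2,\phi_3$. If the stack of $(v,i)$ is empty, move $i$ is \textit{blocked} and $\phi_i\omega=\omega$. Otherwise we write $C_t^i$ for the top of this stack. The new vertex is the end $v'$ of the arc $(v,i)$, and the following changes are made simultaneously.
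\begin{enumerate}
\item $C_t^i$ is removed from its stack. For $1\le h\le t$, the halves of the old $C_h^i$ become the new $C_{h-1}^j$, $j\ne i$.
\item For $1\le h\le t$, the two old bundles $C_{h-1}^j$, $j\ne i$, are joined to form the new $C_h^i$, of type $((v',i),h)$. The new $C_t^i$ is put on top of the stack of $(v',i)$.
\item The new $C_0^i$ consists of the same individual as the old one.
\end{enumerate}
Each $\phi_i$ is an involution, and its effect on the shape depends only on the shape. It therefore preserves $\pi$. An unblocked move along an arc $w$ removes from the forest the old bundles $C_1^i,\dots,C_t^i$, of types $(w,h)$. It adds the new ones, of types $(\bar w,h)$, and changes nothing else.

We now add the labels for all continuations of the walk. A word $i_1\cdots i_j$ is \textit{reduced} if consecutive letters differ. Let $S(\omega)$ consist of $P(\omega)$ and all bundles
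\begin{equation}\label{Eq_future}
C_h^{i_j}\big(\phi_{i_j}\cdots\phi_{i_1}\omega\big),\qquad1\le j\le h\le t,
\end{equation}
where $i_1\cdots i_j$ is reduced and none of the $j$ moves is blocked. Clearly $|S(\omega)|\le2^{8t}$.

\begin{lemma}\label{Lem_walk}
For every state $\omega$ and every $i$,
\begin{itemize}
\item[i)] $S(\omega)$ and $P(\omega)$ agree outside a set of $3t$ individuals,
\item[ii)] $S(\omega)$ and $S(\phi_i\omega)$ agree outside a single individual.
\end{itemize}
\end{lemma}

\begin{proof}
By rule 2, the halves of the bundle \eqref{Eq_future} are the bundles $C_{h-1}^l$, $l\ne i_j$, of the preceding state. If $j\ge2$, the half with $l=i_{j-1}$ is again of the form \eqref{Eq_future}, with $j$ and $h$ lowered by one. By induction, the bundle \eqref{Eq_future} has the sub-bundles
\begin{equation}\label{Eq_contains}
C_{h-j}^l(\omega),\qquad l\ne i_1 .
\end{equation}
Choosing one individual from each $C_h^l(\omega)$ with $h<t$ proves i).

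For ii), we may assume that the move is not blocked. Let $\omega'=\phi_i\omega$, and let $a$ be the individual that forms both $C_0^i(\omega)$ and $C_0^i(\omega')$. By symmetry, it suffices to show that every $M\in S(\omega)$ with $a\notin M$ belongs to $S(\omega')$. There are three cases.

Suppose that $M\in P(\omega)$. Then either $M\in P(\omega')$, or $M=C_h^i(\omega)=C_h^i(\phi_i\omega')$ with $h\ge1$. The latter is of the form \eqref{Eq_future} for $\omega'$, with $j=1$.

Suppose that $M$ is given by \eqref{Eq_future} with $i_1=i$. If $j=1$, then $M\in P(\omega')$. If $j\ge2$, the word $i_2\cdots i_j$ shows that $M\in S(\omega')$.

Finally, suppose that $M$ is given by \eqref{Eq_future} with $i_1\ne i$. If $h=j$, then \eqref{Eq_contains} gives $a\in M$, which was excluded. Hence $h\ge j+1$, and the word $i\,i_1\cdots i_j$ shows that $M\in S(\omega')$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm_main}}\label{App_main}

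\noindent There are four steps. The first treats typical databases. The second shows that $F$ moves far along the walk, and the third that a function of small sensitivity cannot follow it. The last step translates this into a bound on R\'enyi divergences.\\[0.7ex]
\textbf{Step 1:} By Lemma \ref{Lem_bundles} ii) and Lemma \ref{Lem_transfer} i), the fraction of atypical databases is at most $2\exp(-2^t)+e^2m^{-K-1}\le m^{-K}$. With uniform offsets, the labels of a fixed database follow the ideal model exactly. This proves i) and the last statement of the theorem.

Let the typical databases $x,x'$ differ on the set $U$. Then $H(x)$ and $H(x')$ contain the same set $H_0$ of bundles that avoid $U$. Pass from $H(x)$ to $H_0$ by deleting the bundles through one individual of $U$ at a time. Each deletion affects at most $\Delta$ types and lowers each packing number by at most one. For a given arc $w$ it affects at most one height, because the sets $\Gamma(w,h)$ are disjoint. Thus $F(H(x))-F(H_0)$ is a nonnegative vector of norm at most $|U|\sqrt\Delta$, and the same holds for $x'$. Hence
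\begin{equation}\label{Eq_typical}
\|F(H(x))-F(H(x'))\|^2\le2\Delta\,d(x,x')^2 .
\end{equation}
Since $\sigma^2=\Delta/\rho$, this proves ii).\\[0.7ex]
\textbf{Step 2:} Put $N:=\lceil256\sigma^2/t^2\rceil$. From \eqref{Eq_range} and $K\le\log m$ we get $t^2\le N\le2^{t/3}$. Draw $\omega_0\sim\pi$ and apply $N$ independent uniform moves to obtain $\omega_1,\dots,\omega_N$. This Markov chain is stationary and reversible. Draw the ideal labels once, independently of the chain, and write $P_0=P(\omega_0)$ and $P_N=P(\omega_N)$. We claim that
\begin{equation}\label{Eq_drift}
\PR\big(\|F(H_{P_0})-F(H_{P_N})\|\ge4\sigma\big)\ge4/5-o(1).
\end{equation}

Each move is blocked with probability $1/(2^t+1)$, so with probability $1-o(1)$ none is. Repeatedly cancel equal consecutive letters in the sequence of moves. Since the moves are involutions, the remaining reduced word also leads from $\omega_0$ to $\omega_N$, using only transitions that the chain has made. Its length $\ell$ is the distance traveled by a simple random walk on the $3$-regular tree. By Hoeffding's inequality, $\ell\ge N/4$ with probability $1-o(1)$. Given $\ell$, the word is uniform among the reduced words.

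Let $v_0,\dots,v_\ell$ be the corresponding non-backtracking path in $Q$, with arcs $w_1,\dots,w_\ell$. Suppose that $b-a>2t$. Given the path up to $v_{b-2t}$, the vertex $v_b$ is uniform on $2^{2t}$ distinct vertices, because the girth exceeds $4t$. At most $6\cdot2^t$ vertices lie within distance $t+1$ of $v_a$. Thus, except with probability $6N^22^{-t}=o(1)$, all such pairs $v_a,v_b$ are at distance more than $t+1$.

For $|b-a|\le2t$, the girth excludes a second non-backtracking path with at most $t+1$ edges between $v_a$ and $v_b$. So every non-backtracking path with at most $t+1$ edges between two of the vertices $v_0,\dots,v_\ell$ is a piece of our path, traversed in one direction. In particular, these vertices are distinct, and
\begin{equation}\label{Eq_straight}
\begin{split}
&\text{no bundle of a type $(w_b,h)$ has}\\
&\text{a sub-bundle of a type $(\bar w_{b'},h')$.}
\end{split}
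\end{equation}

Fix a trajectory with all these properties. For each $b\le\ell$ and $1\le h\le t$, the reduced word removes one bundle $M_{b,h}$ of type $(w_b,h)$ from the forest. It adds only bundles of the types $(\bar w_b,h)$. Therefore $M_{b,h}\in P_0\setminus P_N$. By \eqref{Eq_straight}, every bundle of type $(w_b,h)$ in $H_{P_N}$ also belongs to $H_{P_0}$, so
\[
\mathrm{pack}_{w_b,h}(H_{P_0})\ge\mathrm{pack}_{w_b,h}(H_{P_N}).
\]
Suppose that the ideal label of $M_{b,h}$ is off and that $M_{b,h}$ meets no other bundle of its type in $H_{P_0}$. Then $M_{b,h}\notin H_{P_N}$, and it can be added to any packing from $H_{P_N}$. In this case the inequality is strict.

By Lemma \ref{Lem_bundles} iv), this condition fails with probability at most $\theta_h+1/15\le1/10$. By Markov's inequality, with probability at least $4/5$ it holds for at least half of the $t\ell$ pairs $(b,h)$. The Cauchy--Schwarz inequality over the coordinates $w_1,\dots,w_\ell$ then gives
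\[
\|F(H_{P_0})-F(H_{P_N})\|\ge\frac{t\ell/2}{\sqrt\ell}\ge\frac{t\sqrt N}4\ge4\sigma .
\]
This proves \eqref{Eq_drift}.\\[0.7ex]
\textbf{Step 3:} Let $f(H)\in L^2$ be the square root of the density of $\mathcal N(F(H),\sigma^2I)$, and write $f(x):=f(H(x))=\sqrt{p_x}$. Then
\begin{equation}\label{Eq_Hellinger}
\|f(H)-f(H')\|^2=2-2e^{-\|F(H)-F(H')\|^2/(8\sigma^2)} .
\end{equation}
On the event in \eqref{Eq_drift} this exceeds $1$, and hence
\begin{equation}\label{Eq_far}
\E\|f(H_{P_0})-f(H_{P_N})\|\ge4/5-o(1).
\end{equation}

Let $g$ take values in a Hilbert space that contains the range of $f$. Suppose that $g$ has sensitivity $s$ and that $\E\|f(X)-g(X)\|\le1/4$. We show that
\begin{equation}\label{Eq_sensitivity}
s\ge s_0:=\frac1{30\sqrt N}.
\end{equation}
After projecting onto the unit ball we may assume $\|g\|\le1$. Define $\bar g$ as in Lemma \ref{Lem_transfer}, with $\bar g(H):=0$ if $H$ is not tame.

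Let $\tau\in\{0,N\}$. By Lemma \ref{Lem_bundles} v) and Lemma \ref{Lem_transfer} i), the law of $H_{P_\tau}$ is within $o(1)$ of that of $H(X)$. Jensen's inequality therefore yields
\begin{equation}\label{Eq_close}
\E\|f(H_{P_\tau})-\bar g(H_{P_\tau})\|\le1/4+o(1).
\end{equation}
Put $G(\omega):=\bar g(H_{S(\omega)})$. Lemma \ref{Lem_walk}, Lemma \ref{Lem_transfer} ii) and Lemma \ref{Lem_bundles} iii) give
\begin{align}
\E\|\bar g(H_{P_\tau})-G(\omega_\tau)\|&\le3ts+o(1),\label{Eq_leg}\\
\E\|G(\omega_1)-G(\omega_0)\|^2&\le s^2+8\cdot2^{-4t}.\label{Eq_step}
\end{align}
Every Hilbert space valued function of a stationary reversible chain satisfies
\[
\E\|G(\omega_N)-G(\omega_0)\|^2\le N\,\E\|G(\omega_1)-G(\omega_0)\|^2 .
\]
This is Ball's inequality \cite{Ball}. It follows by diagonalizing the transition matrix, since $1-z^N\le N(1-z)$ for $z\in[-1,1]$. We apply it for fixed labels and then average. By \eqref{Eq_step},
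\[
\E\|G(\omega_N)-G(\omega_0)\|\le\sqrt Ns+o(1).
\]
Combining this with \eqref{Eq_far}, \eqref{Eq_close}, \eqref{Eq_leg} and $t\le\sqrt N$, we obtain
\[
4/5\le1/2+7\sqrt Ns+o(1).
\]
This proves \eqref{Eq_sensitivity}. Since $N\le512\Delta/(\rho t^2)$ and $\Delta\le6K\log m$, there is an absolute constant $c'>0$ with
\begin{equation}\label{Eq_s0}
s_0^2\ge c'\rho\,(\log m)/K .
\end{equation}
\textbf{Step 4:} Let $B$ be an algorithm with $\mathrm{dist}(A,B)\le1/32$. Take the densities $p_x$ of $A$ and $q_x$ of $B$ with respect to a common measure, and put $g(x):=\sqrt{q_x}$. Since $\|\sqrt p-\sqrt q\|^2\le2\TV(p,q)$, we have $\E\|f(X)-g(X)\|\le1/4$. By \eqref{Eq_sensitivity}, $B$ has densities $q,q'$ at adjacent databases with $\|\sqrt q-\sqrt{q'}\|\ge s_0$.

For $b\ge1$, comparing power series shows that $\cosh(bz)-1\ge b^2(\cosh z-1)$. Take $b=2\lambda-1$ and $z=\frac12\log(q/q')$, and multiply by $2\sqrt{qq'}$. This gives the pointwise inequality
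\[
q^\lambda q'^{\,1-\lambda}+q'^{\,\lambda}q^{1-\lambda}\ge q+q'+4\lambda(\lambda-1)\big(\sqrt q-\sqrt{q'}\big)^2,
\]
which is trivial where a density vanishes. Integrating,
\[
e^{(\lambda-1)\ve_B(\lambda)}\ge1+2\lambda(\lambda-1)s_0^2 .
\]
For $1<\lambda\le1/(2s_0)$ this implies $\ve_B(\lambda)\ge\lambda s_0^2$. For larger $\lambda$, monotonicity in the order gives $\ve_B(\lambda)\ge s_0/2$. Together with \eqref{Eq_s0}, this proves iii).\qed

\subsection{Proof of Theorem \ref{Thm_Hilbert}}

\noindent For ii), take $f(x)=\sqrt{p_x}$. The Lipschitz bound on typical databases follows from \eqref{Eq_typical} and \eqref{Eq_Hellinger}. The lower bound is \eqref{Eq_sensitivity} together with \eqref{Eq_s0}.

For i), we may assume that $a\le2$ and, since the domain is finite, that the Hilbert space has finite dimension. Let $\xi$ be a standard Gaussian vector in it, let $u_\xi(x):=\langle\xi,f(x)\rangle$, and let $r\ge1$. Apply Lemma \ref{Lem_repair} ii) to $u_\xi$ with $\kappa=ar$, and clip the result to $[-r,r]$. This gives a function $\tilde u_\xi$ of sensitivity at most $2ar$.

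Write $\gamma=(\eta/m)^C$. On a pair with $\|f(x)-f(x')\|\le a$, the difference $u_\xi(x)-u_\xi(x')$ is centered normal with variance at most $a^2$. On any other pair its variance is at most $4$. The Gaussian tail bound therefore yields
\[
\E|u_\xi(X)-\tilde u_\xi(X)|\le4m\big(\gamma+e^{-r^2/2}\big)+e^{-r^2/2},
\]
where the last term accounts for the clipping.

Define $g(x):=\E_\xi[\xi\,\tilde u_\xi(x)]$, and note that $f(x)=\E_\xi[\xi\,u_\xi(x)]$. For every unit vector $z$ and all $x\sim_ax'$,
\[
\langle z,g(x)-g(x')\rangle\le2ar\,\E|\langle z,\xi\rangle|\le2ar .
\]
So $g$ has sensitivity at most $2ar$. To bound $\langle z,f(x)-g(x)\rangle$, split the expectation according to whether $|\langle z,\xi\rangle|\le r$, and apply the Cauchy--Schwarz inequality to the remaining part. This gives
\[
\|f(x)-g(x)\|\le r\,\E_\xi|u_\xi(x)-\tilde u_\xi(x)|+2(1+r)e^{-r^2/8}.
\]
With $r=\frac C2\sqrt{\log(m/\eta)}$ and $C$ large enough, the right side has expectation at most $\eta$.\qed

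\end{document}
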